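# Best of all worlds: Best-arm identification at every budget and every drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget identification of the best of $K$ arms in hindsight. Abbasi-Yadkori et al. (2018) proved that no learner has optimal error rates for both stochastic and adversarial rewards, and that robustness can multiply the stochastic budget by $\sqrt K$. We determine this cost up to universal constants at every error probability $\delta\le 1/K$. The cost is constant down to $\delta=e^{-\log^2K}$, so in that range the best of both worlds is achievable. Below it, the optimal error is a stretched exponential in the budget, and the factor $\sqrt K$ is reached only at $\delta=e^{-\sqrt K\log K}$. One anytime, parameter-free learner attains the whole curve. We then characterize, up to logarithmic factors, the problems between the two worlds in terms of their drift. The complexity has a phase transition where the drift equals the smallest gap, and the same sampling rule adapts to both sides of it. The upper bounds also hold for linear bandits.

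## 1. Introduction

A learner faces $K$ arms for $n$ rounds. In each round it pulls one arm and sees only that arm's reward. At the end it must name the arm with the largest total reward. The difficulty depends on the gaps $\Delta=\Delta_{(2)}\le\dots\le\Delta_{(K)}$ between the average reward of the best arm and those of the others.

For i.i.d. rewards, Sequential Halving needs a budget of order $H_{\rm SR}\log K$, where $H_{\rm SR}=\max_k k/\Delta_{(k)}^2$. For adversarial rewards, uniform sampling is optimal and needs order $H_{\rm UNIF}=K/\Delta^2$. An experimenter seldom knows which model applies, and would like both guarantees.

Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018) showed that the two guarantees cannot hold together at all budgets. They introduced
$$H_{\rm BOB}=\frac1\Delta\max_k \frac k{\Delta_{(k)}},$$
which can be of order $\sqrt K H_{\rm SR}$. They proved a lower bound in terms of it and matched that bound up to logarithms with their algorithm P1. Later work has treated $H_{\rm BOB}$ as the price of robustness (Xiong et al., 2024).

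Their lower bound says that a learner with very small stochastic error must fail with constant probability on some adversarial table whose gap is about $\Delta$. When $n\lesssim H_{\rm UNIF}$, every learner fails on such a table. The bound therefore places no restriction on these budgets, which are the ones too small for uniform sampling to work. Real rewards are also rarely i.i.d. or worst-case (Fiez et al., 2024), and Abbasi-Yadkori et al. leave the intermediate settings open. So we ask: *what does robustness cost at a given budget, and how does the difficulty grow as the rewards move from one world to the other?*

A natural plan is to run a stochastic learner and audit its answer with importance-weighted estimates. If the audit samples uniformly, its bound on the probability of rejecting a correct answer stays polynomial in $1/K$ until uniform sampling could have solved the problem alone. Raising the rejection threshold lowers that probability but weakens the adversarial guarantee. The main **challenge** is to make the audit precise on stochastic data without knowing the gaps or the target confidence.

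**Our contributions.** Write $L=\log(1/\delta)$, with $\delta\le\min\{1/8,1/K\}$.

1. *The cost of robustness, up to constants.* For learners that keep the adversarial guarantee of uniform sampling, the budget needed on stochastic problems with $H_{\rm SR}\le H$ is
$$\Theta\Big(HL\Big[\log K+\min\Big\{\frac{L}{\log K},\sqrt K\Big\}\Big]\Big).$$
The first term is the optimal budget with no robustness requirement. Our learner attains this without knowing $n$, $H$ or $\delta$ (Corollary 5). At polynomially small $\delta$, it improves the worst-case guarantee of P1 by a factor of order at least $\sqrt K$.

2. *The intermediate worlds.* We measure non-stationarity by a drift $\gamma$. Up to logarithms, the complexity is $H_{\rm SR}$ when $\gamma/\Delta$ is bounded away from one from below. When $\gamma\ge\Delta$ it is
$$\frac1{\Delta^2}\sum_k\min\Big\{1,\frac{\gamma}{\Delta_k}\Big\}.$$
Thus $H_{\rm SR}$, $H_{\rm BOB}$ and $H_{\rm UNIF}$ are the values of one curve at $\gamma=0$, $\Delta$ and $1$. Given $\delta$, one learner attains this curve without knowing $\gamma$ (Corollary 7).

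3. *Structured problems.* Both upper bounds need only unbiased estimates of reward differences. In particular, robustness costs only logarithmic factors in linear bandits too (Section 6).

**Related work.** Stochastic upper bounds are due to Audibert et al. (2010) and Karnin et al. (2013), and tight lower bounds to Carpentier and Locatelli (2016). Xiong et al. (2024) extend P1 to linear bandits. Their bound reduces to $H_{\rm BOB}$, up to logarithms, for independent arms. Maynard-Zhang et al. (2026) determine the worst-case non-stationary complexity of each linear arm set.

The closest result for small drift is that of Zhong et al. (2021). Their randomized Sequential Halving keeps the stochastic rate when the corruption per round is below $\Delta/(8\lceil\log_2K\rceil)$. Their target is the best uncorrupted arm, which cannot be identified under large corruption. The best arm in hindsight remains identifiable at every drift.

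Our learner combines known devices. Checking a stochastic hypothesis against importance-weighted estimates goes back to Bubeck and Slivkins (2012). Halving the value of a design is due to Katz-Samuels et al. (2020). Mixing designs over nested sets of arms is the idea of P1 and its linear extension. Our estimator combines truncation in the style of Catoni (2012) with the interval intersection of Devroye et al. (2016), and our choice among windows is in the spirit of Lepski (1991).

## 2. Problem formulation

There are $K\ge2$ arms. The reward vectors $g_t\in[0,1]^K$ are independent across rounds and independent of the learner's randomness. Their means $\mu_{k,t}$ are fixed in advance. In round $t$ the learner pulls $I_t$ and observes $g_{I_t,t}$. After round $n$ it recommends $J_n$.

For an interval $\mathcal I$ of rounds, put $G_{\mathcal I}(k,l)=\sum_{t\in\mathcal I}(\mu_{k,t}-\mu_{l,t})$. We assume that a unique arm $k^\star$ maximizes $\sum_{t\le n}\mu_{k,t}$, and we define
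$$\Delta_k=\frac{G_{[n]}(k^\star,k)}n,\qquad \Delta=\min_{k\ne k^\star}\Delta_k,\qquad e(n)=\mathbb P(J_n\ne k^\star).$$
Note that $\Delta_{k^\star}=0$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

**Adversarial, stochastic and intermediate cases.** A problem is an *adversarial table* if its rewards are deterministic, and *stochastic* if they are identically distributed over time. The *drift* of a problem is
$$\gamma=\frac1n\max_{k\in[K],\,t\le n}\big|G_{[t]}(k^\star,k)-t\Delta_k\big|.$$
Stochastic problems have $\gamma=0$, and a time effect shared by all arms does not change $\gamma$. If the means of a stochastic problem are altered by at most $\Gamma_t$ in round $t$, then $\gamma\le\frac2n\sum_t\Gamma_t$.

**Designs.** Our upper bounds use the feedback through one property. For each set $S$ of at least two arms, the learner has a one-round experiment, the *design* of $S$. It returns $Y\in\mathbb R^S$ such that, conditionally on the past,
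$$\mathbb E[Y_k-Y_l]=\mu_{k,t}-\mu_{l,t},\qquad \mathbb E[(Y_k-Y_l)^2]\le2\rho(S)\qquad(k,l\in S).\tag{1}$$
Here $\rho$ is known, positive and nondecreasing under inclusion. We set $\rho=0$ on singletons. For bandits, we pull an arm uniformly from $S$ and return $Y_k=|S|g_{k,t}\mathbf 1\{I_t=k\}$, which gives $\rho(S)=|S|$.

Let $\rho_j=2^{-j}\rho([K])$. Let $m$ be the least integer such that $\rho_m<\rho(S)$ for every pair $S$. For bandits, $\rho_0=K$ and $m=\lfloor\log_2K\rfloor$.

**Notions of complexity.** With $\rho[u]=\rho(\{k:\Delta_k\le u\})$, define
$$H_{\rm SR}=\sup_{u>0}\frac{\rho[u]}{u^2},\quad H_{\rm BOB}=\frac1\Delta\sup_{u>0}\frac{\rho[u]}{u},\quad H_{\rm UNIF}=\frac{\rho_0}{\Delta^2},\quad H_{\rm DR}(\gamma)=\frac1{\Delta^2}\int_0^1\rho\Big[\frac\gamma s\Big]ds .$$
For $\gamma\ge\Delta$ and $u\ge\Delta$, the integral is at least $(\Delta/u)\rho[u]$. Hence
$$H_{\rm SR}\le H_{\rm BOB}\le H_{\rm DR}(\gamma)\le H_{\rm UNIF}\qquad(\gamma\ge\Delta).\tag{2}$$

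For bandits, the first three definitions agree with those in the introduction. For $\gamma\ge\Delta$ the fourth is $H_{\rm DR}(\gamma)=\Delta^{-2}\sum_k\min\{1,\gamma/\Delta_k\}$, where the best arm contributes one to the sum. In particular, $H_{\rm DR}(\Delta)\le(1+\log K)H_{\rm BOB}$ and $H_{\rm DR}(1)=H_{\rm UNIF}$.

**Class of problems.** A *profile* is a sequence $0<D_2\le\dots\le D_K\le1/32$. The class $\mathcal C(D,\gamma)$ consists of the bandit problems with drift at most $\gamma$ whose sorted gaps satisfy $\Delta_{(k)}\ge D_k$.

In statements about a class, complexities are computed from the profile. We also use $H_1=\sum_{k\ge2}D_k^{-2}$, which is at least $H_{\rm SR}/2$. The *square-root profile* is $D_k=\sqrt{k/H}$, with $H\ge1024K$. Its gap constraints say exactly that $H_{\rm SR}\le H$.

## 3. General adversarial case: The smallest detectable gap

Call a bandit learner *robust* if, on every adversarial table,
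$$e(n)\le K\exp(-c_0\,n/H_{\rm UNIF}),\qquad c_0=10^{-5}.\tag{3}$$
Abbasi-Yadkori et al. (2018, Theorems 1 and 2) prove this bound for uniform sampling, with constant $3/28$, and show that the order of the exponent is optimal. Any smaller fixed $c_0$ would give the same results below.

Bound (3) is informative only for gaps above order $\sqrt{K\log K/n}$. Our results depend on this threshold, so we first show that no learner improves on it.

**Theorem 1 (Lower bound on the detectable gap).** *Let $K\ge C$ and $n\ge K\log K$. Every learner has $e(n)>1/4$ on some adversarial table with $\Delta\ge c\sqrt{K\log K/n}$.*

**Sketch of the proof** *(full proof in Appendix B)*: In the first half of the game, each arm gets a random offset, and the second half cancels it. One arm also gets a small bonus in the first half. The offsets hide this arm until it is too late to sample it more.

## 4. The best of both worlds challenge at a finite budget

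**How small can the stochastic error of a robust learner be?** To contradict (3), an adversary must reverse the ranking of two arms by a detectable margin. When $n<H_{\rm UNIF}$, that margin exceeds $\Delta$, which makes the attack harder to hide.

**Theorem 2 (Lower bound for two worlds).** *Fix a profile $D$ and $\epsilon>0$ with $n\epsilon^2\ge\log(4K)$. Suppose a learner has $e(n)\le1/4$ on every adversarial table with $\Delta\ge\epsilon$. Then, on some stochastic problem in $\mathcal C(D,0)$,*
$$e(n)\ge\frac14\exp\Big(-C\min\Big\{\frac n{H_1},\ \frac{n(1+\epsilon/D_2)}{H_{\rm BOB}}\Big\}\Big).$$
*In particular, every robust learner has, on some such problem,*
$$e(n)\ge\frac14\exp\Big(-C\min\Big\{\frac n{H_1},\ \frac{n+\sqrt{nH_{\rm UNIF}\log K}}{H_{\rm BOB}}\Big\}\Big).$$

**Sketch of the proof** *(full proof in Appendix C)*: We adapt the switching construction of Abbasi-Yadkori et al. A rarely sampled arm is poor during a prefix and best afterwards. We lengthen the prefix until that arm loses by $\epsilon$ in hindsight. The square-root term that results is attained in Theorem 4.

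**How hard is a problem with a given drift?** The next bound holds even for learners that know the profile and the drift.

**Theorem 3 (Lower bound for intermediate worlds).** *Fix a profile $D$, a budget $n\ge K$ and any learner.*

*(a) If $\gamma\ge D_2$, then on some problem in $\mathcal C(D,\gamma)$,*
$$e(n)\ge\tfrac14\exp\big(-Cn/H_{\rm DR}(\gamma)\big).$$

*(b) If $D$ is the square-root profile and $\gamma=(1-\eta)D_2$ with $0<\eta\le1$, then on some problem in $\mathcal C(D,\gamma)$,*
$$e(n)\ge\tfrac14\exp\big(-C(\eta^3+K^{-1/2})\,n/H\big).$$

**Sketch of the proof** *(full proof in Appendix D)*: An arm with gap $D_k$ can imitate the best arm for about $n\gamma/D_k$ rounds. While $a$ arms are indistinguishable, each is pulled with probability at most $1/a$. We spread the difference between the two best arms over time in proportion to $a$.

## 5. A parameter-free sampling rule for all worlds

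**Robust sums.** Suppose we are given numbers $X_t$ and variance bounds $q_t>0$ for $t\in\mathcal I$. Put $V=\sum_tq_t$, let $\bar V$ be the least integer power of two with $\bar V\ge V$, and let $\psi$ clip its argument to $[-1,1]$. For each integer $i\ge1$, let $U_i$ be the closed interval with
$$\text{center }\ \frac1{\lambda_i}\sum_{t\in\mathcal I}\psi(\lambda_iX_t)\quad\text{and radius }\ 2\sqrt{i\bar V},\qquad\text{where }\lambda_i=\sqrt{i/\bar V}.$$
The *robust sum* is the midpoint of $\bigcap_{i'\ge i}U_{i'}$, for the least $i$ that makes this set nonempty. Such an $i$ exists because $0\in U_i$ for all $i\ge|\mathcal I|$. The robust sum is odd in $X$, and we set it to zero if $\mathcal I$ is empty.

**Sampling.** Our learner, Audit, restarts a halving procedure on epochs of doubling length. It uses the nested sets from one epoch to measure reward differences in the next. The weights
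$$w_j=\frac1{2m}+\frac18\Big(\frac34\Big)^j,\qquad 0\le j<m,$$
sum to less than one.

> **Figure 1: The sampling rule of Audit.**
>
> **For** epochs $r=0,1,\dots$, consisting of rounds $2^r\le t<2^{r+1}$:
>
> - Let $S'_0\supseteq\dots\supseteq S'_m$ be the sets from the previous epoch. Initially $S'_0=[K]$ and the other sets are $\{1\}$.
> - Set $S_0=[K]$. The epoch begins with consecutive phases $j=0,\dots,m-1$ of lengths $\lfloor w_j2^r\rfloor$.
> - In each round, draw one of the following mutually exclusive options.
>   - *Scout*, with probability $1/3$ if the round lies in a phase $j$: run the design of $S_j$.
>   - *Measure at level $i$*, with probability $w_i/3$ for each $0\le i<m$: run the design of $S'_i$.
>   - Otherwise the round is *free*, and any action may be taken. The same applies if the selected set is a singleton.
> - After phase $j$, let $k_0=\min S_j$. Score each $k\in S_j$ by the robust sum over the phase of $3\cdot\mathbf 1\{\text{scout}\}(Y_k-Y_{k_0})$, with $q_t=6\rho_j$. Sort $S_j$ by decreasing score, and let $S_{j+1}$ be the longest initial segment with $\rho(S_{j+1})\le\rho_{j+1}$.

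The last set $S_m$ of each epoch is a singleton.

Put $v_j=6\rho_j/w_j$. Since $w_{j+1}\ge\frac34w_j$, the sequence $v_j$ decreases, and
$$12\rho_02^{-m}<v_j\le\min\{48\rho_0,\ 12m\rho_j\}.\tag{4}$$
For arms $k\ne l$ and a round $t$, let $j$ be the largest index with $k,l\in S'_j$. Define
$$X_t(k,l)=\frac3{w_j}\mathbf 1\{\text{measure at level }j\}(Y_k-Y_l),\qquad q_t(k,l)=v_j .$$
Let $\hat G_{\mathcal I}(k,l)$ be their robust sum over $\mathcal I$, and let $V_{\mathcal I}(k,l)=\sum_{t\in\mathcal I}q_t(k,l)$. Set $\hat G_{\mathcal I}(k,k)=0$.

**Recommending without a confidence parameter.** Put
$$\Lambda=\log(54Km),\qquad\varepsilon=\sqrt{3072\rho_0\Lambda/n},\qquad R(k)=\max_l\hat G_{[n]}(l,k).$$
The *veto rule* takes a candidate $\hat k$. It recommends $\hat k$ if $R(\hat k)\le n\varepsilon$, and otherwise recommends a minimizer of $R$. The default candidate is the arm in $S_m$ from the last completed epoch.

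**Theorem 4 (Upper bounds for two worlds).** *Assume (1), and use Audit with the veto rule and any candidate. On every problem,*
$$e(n)\le54Km\exp\Big(-\frac{n}{12288\,H_{\rm UNIF}}\Big).$$
*On every problem with $\gamma=0$, we also have $e(n)\le\mathbb P(\hat k\ne k^\star)+e^{-c\Phi}$, where*
$$\Phi=\min\Big\{\frac n{mH_{\rm SR}},\ \frac{n+\sqrt{n\Lambda H_{\rm UNIF}}}{\bar H}\Big\},\qquad \bar H=\min\Big\{\sqrt{H_{\rm SR}H_{\rm UNIF}},\ m^{3/2}H_{\rm BOB}\Big\}.$$
*On these problems the default candidate has $\mathbb P(\hat k\ne k^\star)\le36Km\,e^{-cn/(mH_{\rm SR})}$.*

**Sketch of the proof** *(full proof in Appendix F)*: Outside an event of probability about $e^{-L}$, the $j$-th halving is reliable after $O(H_{\rm SR}L/w_j)$ rounds. A round in which $j$ is the first unreliable level has variance at most $v_j$. The geometric part of $w_j$ makes these contributions summable, with total $O(\rho_0H_{\rm SR}L)$, independent of $n$. A wrong veto requires a deviation of $n\varepsilon\asymp\sqrt{n\rho_0\Lambda}$. Balancing the two failure probabilities gives $L\asymp\sqrt{n\Lambda/H_{\rm SR}}$.

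For every profile, the exponents in Theorems 2 and 4 agree up to a factor $O(\log^{3/2}K)$. For the class $H_{\rm SR}\le H$, they agree up to constants.

**Corollary 5 (The cost of robustness).** *Let $H\ge1024K$, $\delta\le\min\{1/8,1/K\}$ and $L=\log(1/\delta)$. The least budget at which some robust bandit learner has error at most $\delta$ on every stochastic problem with $H_{\rm SR}\le H$ is*
$$\Theta\Big(HL\Big[\log K+\min\Big\{\frac L{\log K},\sqrt K\Big\}\Big]\Big).$$
*Audit with the veto rule and default candidate is robust, and attains this order for all $H$ and $\delta$ simultaneously.*

There are three regimes.

| Range of $L$ | Optimal budget | Error exponent | Cost of robustness |
|---|---|---|---|
| $\log K\le L\le\log^2K$ | $HL\log K$ | $n/(H\log K)$ | constant |
| $\log^2K\le L\le\sqrt K\log K$ | $HL^2/\log K$ | $\sqrt{n\log K/H}$ | $L/\log^2K$ |
| $L\ge\sqrt K\log K$ | $HL\sqrt K$ | $n/(H\sqrt K)$ | $\sqrt K/\log K$ |

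The last row is the rate identified by Abbasi-Yadkori et al. It begins at $n\asymp KH\log K$, where uniform sampling already succeeds with high probability.

**Recommending in intermediate worlds.** Given $\delta\in(0,1)$, put
$$\bar L=\log\big(45K^2m\log_2(2n)/\delta\big).$$
The *windows* are the intervals $[2^r,n]$ with $1\le2^r\le n$. Arm $k$ *wins* window $\mathcal I$ if
$$\hat G_{\mathcal I}(k,l)>8\sqrt{\bar L\,V_{\mathcal I}(k,l)}\qquad\text{for all }l\ne k.$$
The *window rule* recommends the winner of the longest window that has one, and any arm if no window does. Since sampling does not use $\delta$, it is needed only when the recommendation is made.

**Theorem 6 (Upper bound for all worlds).** *Assume (1). On a problem with drift $\gamma$, put $\eta=\max\{0,1-\gamma/\Delta\}$. Audit with the window rule has $e(n)\le\delta$ whenever*
$$n\ge C\bar L\,\min\Big\{H_{\rm UNIF},\ \ m^2H_{\rm DR}(\max\{\gamma,\Delta\}),\ \ \frac{m+m^3\gamma^2/\Delta^2}{\eta^3}H_{\rm SR}\Big\}.$$
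*The last term is infinite if $\eta=0$.*

**Sketch of the proof** *(full proof in Appendix G)*: Under either of the first two conditions, $k^\star$ wins the full window. If $\gamma<\Delta$, then $k^\star$ remains best after deleting any prefix of up to $\eta n/2$ rounds. Deleting such a prefix removes the noisiest rounds, and no longer window can have a different winner.

**Corollary 7 (The complexity of intermediate worlds).** *Let $\delta\le1/8$, and define $\mathcal H$ for the class $\mathcal C(D,\gamma)$ as follows.*

- *If $\gamma\le(1-\eta)D_2$ for a fixed $\eta>0$, let $\mathcal H=H_{\rm SR}$. In this case $C$ may depend on $\eta$.*
- *If $\gamma\ge D_2$, let $\mathcal H=H_{\rm DR}(\gamma)$.*
- *For the square-root profile and any $\theta=\gamma/D_2\ge0$, one may take*
$$\mathcal H=\begin{cases}H\min\{(1-\theta)^{-3},\sqrt K\},&\theta<1,\\ H\min\{\theta\sqrt K,K\},&\theta\ge1.\end{cases}$$

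*Every learner with error at most $\delta$ on the class has $n\ge c\,\mathcal H\log(1/\delta)$. Audit with the window rule has error at most $\delta$ on the class if $n\ge C\,\mathcal H\bar L\log^3K$.*

For square-root gaps, the complexity thus grows by a factor $\sqrt K$ as the drift rises from $\Delta/2$ to $\Delta$.

## 6. Extensions and remaining questions

**Linear bandits.** Let the arms be distinct vectors $z_k$ spanning $\mathbb R^d$, with rewards $y\in[-1,1]$ of mean $z_k^\top\omega_t$. For a distribution $\pi$ on the arms, write $M_\pi=\sum_k\pi_kz_kz_k^\top$. Put
$$\rho(S)=\inf_\pi\max_{k,l\in S}\|z_k-z_l\|^2_{M_\pi^{-1}}.$$
Draw $I_t$ from a $\pi$ that is within a factor two of this infimum, and return $Y_k=z_k^\top M_\pi^{-1}z_{I_t}y$. Then (1) holds.

The Kiefer–Wolfowitz theorem, which states that $\min_\pi\max_k\|z_k\|^2_{M_\pi^{-1}}=d$, gives $\rho_0\le4d$. The triangle inequality gives $H_{\rm SR}\le4\rho^\star$, where
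$$\rho^\star=\inf_\pi\max_{k\ne k^\star}\frac{\|z_{k^\star}-z_k\|^2_{M_\pi^{-1}}}{\Delta_k^2}$$
is the oracle complexity of Soare et al. (2014).

Since $\Phi\ge\min\{n/(mH_{\rm SR}),\sqrt{n/H_{\rm SR}}\}$, Theorem 4 gives stochastic error at most $\delta$ with budget
$$O\big(\rho^\star\log(Km/\delta)\,[m+\log(Km/\delta)]\big).$$
The same learner has error at most $54Km\,e^{-cn\Delta^2/d}$ on every sequence $(\omega_t)$.

**Other stochastic learners.** At least a third of the rounds are free on average. Any learner can run on them and supply the candidate. By Theorem 4, the audit makes its answer robust and adds at most $e^{-c\Phi}$ to its stochastic error.

**What remains open.** Our lower bounds concern independent arms only. Corollary 7 leaves logarithmic factors, and it describes the approach $\gamma\uparrow\Delta$ only for the square-root profile. The numerical constants are large, and we have not tried to optimize them.

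## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018. Revised version, arXiv:2604.14860.
- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.
- O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.
- L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.
- T. Fiez, H. Nassif, Y.-C. Chen, S. Gamez and L. Jain. Best of three worlds: Adaptive experimentation for digital marketing in practice. *WWW*, 2024.
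- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1991.
- L. Maynard-Zhang, Z. Xiong, K. Jamieson and M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- Z. Xiong, R. Camilleri, M. Fazel, L. Jain and K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. *AISTATS*, 2024.
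- Z. Zhong, W. C. Cheung and V. Tan. Probabilistic sequential shrinking: A best arm identification algorithm for stochastic bandits with corruptions. *ICML*, 2021.

## Appendix A. Change of measure

The next two lemmas are standard; see Kaufmann et al. (2016) and Carpentier and Locatelli (2016).

**Lemma 8.** *Let $P$ and $P'$ be the laws of a learner's transcript on two problems with independent Bernoulli rewards of means $\mu_{k,t},\mu'_{k,t}\in[1/4,3/4]$. If $P(E)\ge1/2$, then*
$$P'(E)\ge\frac14\exp\Big(-11\sum_{k,t}P(I_t=k)(\mu_{k,t}-\mu'_{k,t})^2\Big).$$

*Proof.* The chain rule gives ${\rm KL}(P\|P')=\sum_{k,t}P(I_t=k)\,{\rm kl}(\mu_{k,t},\mu'_{k,t})$. On the stated range,
$${\rm kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2.$$
Data processing gives $P(E)\log(1/P'(E))\le{\rm KL}(P\|P')+\log2$. Combining these proves the claim. ∎

**Lemma 9.** *Every learner has $e(n)\ge\frac14e^{-44n/H_1}$ on some stochastic problem in $\mathcal C(D,0)$.*

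*Proof.* Give arm 1 Bernoulli mean $1/2$ and each arm $k\ge2$ mean $1/2-D_k$. We may assume that arm 1 is recommended with probability at least $1/2$. Some $j\ge2$ has at most $n/(D_j^2H_1)$ expected pulls. Raise its mean to $1/2+D_j$. Arm 1 now has gap $D_j$, and every other suboptimal arm has a larger gap than before. The new problem is therefore in the class. Apply Lemma 8 to $\{J_n=1\}$. ∎

## Appendix B. Lower bound on the detectable gap

*Proof of Theorem 1.* As in Abbasi-Yadkori et al. (2018, Theorem 2), we use a deterministic second half. Put
$$h=\lfloor n/2\rfloor,\qquad \beta=10^{-2}\sqrt{K\log K/n}\le10^{-2},\qquad M=10n/K.$$
Draw offsets $\xi_k$ independently and uniformly from $[3/8,5/8]$.

Under $P_0$, arm $k$ pays independent Bernoulli$(\xi_k)$ rewards for $h$ rounds, then $1-\xi_k$ for $h$ rounds, and zero in any remaining round. Under $P_j$, the first-half mean of arm $j$ is $\xi_j+\beta$, and nothing else changes. Let $N_j$ count the pulls of arm $j$ in the first half.

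At most $K/20$ arms can have $N_j>M$. The laws of $\xi_j$ and $\xi_j+\beta$ have total variation distance $4\beta$, which also bounds the distance between the first-half transcripts under $P_0$ and $P_j$. Hence
$$\frac1K\sum_jP_j(N_j>M)\le\frac1{20}+4\beta\le0.09.$$

Let $Z_j$ be the likelihood ratio of the transcript under $P_j$ relative to $P_0$, given $\xi$. Each first-half pull of $j$ multiplies the conditional second moment of this ratio by
$$\chi=1+\frac{\beta^2}{\xi_j(1-\xi_j)}\le e^{5\beta^2}.$$
So $\mathbb E_0[Z_j^2\chi^{-N_j}\mid\xi]=1$, and $\mathbb E_0[Z_j^2\mathbf 1\{N_j\le M\}]\le e^{5\beta^2M}\le\sqrt K$. By Cauchy–Schwarz,
$$\frac1K\sum_jP_j(J_n=j,\,N_j\le M)\le\frac{K^{1/4}}K\sum_j\sqrt{P_0(J_n=j)}\le K^{-1/4}.$$
Thus, for $K\ge64$, some $j$ has $P_j(J_n=j)<1/2$.

Given $\xi$, the expected lead of arm $j$ over each other arm under $P_j$ is $h\beta$. By Hoeffding's inequality, all its realized leads are at least $h\beta/2\ge n\beta/6$ with probability at least $1-Ke^{-h\beta^2/4}$. This probability is at least $3/4$ for large $K$. A learner with error at most $1/4$ on every table of gap at least $\beta/6$ would therefore have $P_j(J_n=j)\ge9/16$, a contradiction. ∎

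## Appendix C. Lower bound for two worlds

*Proof of Theorem 2.* Let $i\ge2$ maximize $i/D_i$, so that $H_{\rm BOB}=i/(D_2D_i)$. The second term of the minimum is then $n(D_2+\epsilon)D_i/i$. If $D_i<2\epsilon$, this is at least $nD_i^2/(2i)\ge n/(4H_1)$, and Lemma 9 suffices. So assume $D_i\ge2\epsilon$, and set
$$b=\Big\lceil\frac{n(D_2+2\epsilon)}{D_2+D_i}\Big\rceil\le n .$$
Since $n\epsilon\ge1$, the number inside the ceiling is at least one. Hence $b$ is at most twice that number.

Consider three problems with independent Bernoulli rewards.

- In BASE, arm 1 has mean $1/2$ and each arm $k\ge2$ has mean $1/2-\max\{D_i,D_k\}$. Choose $j\in\{2,\dots,i\}$ with at most $b/(i-1)\le2b/i$ expected pulls in the first $b$ rounds.
- STO equals BASE except that arm $j$ has mean $1/2+D_2$. It belongs to $\mathcal C(D,0)$, and its best arm is $j$.
- ADV follows BASE for $b$ rounds and STO afterwards.

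In ADV, the expected lead of arm 1 over arm $j$ is $b(D_2+D_i)-nD_2\ge2n\epsilon$. Its expected lead over every other arm is at least $nD_i\ge2n\epsilon$. By Hoeffding's inequality, the realized table has best arm 1 and gap at least $\epsilon$ with probability at least $1-Ke^{-n\epsilon^2}\ge3/4$. Conditioning on the table gives $P_{\rm ADV}(J_n=1)\ge9/16$.

Apply Lemma 8 from ADV to STO. They differ only on arm $j$ in the first $b$ rounds, where ADV agrees with BASE. The sum in the lemma is therefore at most
$$\frac{2b}i(D_2+D_i)^2\le\frac{16\,n(D_2+\epsilon)D_i}i.$$
Recommending arm 1 is an error in STO. Together with Lemma 9, this proves the first claim. For a robust learner, take $\epsilon^2=K\log(4K)/(c_0n)$. ∎

## Appendix D. Lower bound for intermediate worlds

*Proof of Theorem 3.* Part (b) with $\eta>1/2$ follows from Lemma 9. We treat the other cases together, setting $\eta=0$ in part (a). Thus $\eta\le1/2$ and $\gamma\ge(1-\eta)D_2$.

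The class is invariant under relabeling. We may therefore assume that the learner first permutes the labels uniformly at random, since this does not increase its worst-case error.

**The reference problem.** All rewards are independent Bernoulli variables. Under $P_0$, arms 1 and 2 always have mean $1/2$. Arm $k\ge3$ has mean $1/2$ through round
$$t_k=\big\lfloor n\min\{1/2,\gamma/D_k\}\big\rfloor,$$
and mean $1/2-nD_k/(n-t_k)$ afterwards.

Let $a_t=2+|\{k\ge3:t_k\ge t\}|$, which is nonincreasing in $t$. The $a_t$ arms it counts have identical laws through round $t$. By symmetry, $P_0(I_t=i)\le1/a_t$ for $i\in\{1,2\}$.

Put $A=\sum_ta_t$ and $A'=\sum_{t\ge\eta n}a_t$. Since $n\ge K$ and $\gamma\ge D_2/2$,
$$A\ge\frac n2\Big(2+\sum_{k\ge3}\min\Big\{1,\frac\gamma{D_k}\Big\}\Big)\ge\frac{nKD_2}{4D_K},\qquad A'\ge n+\sum_{k\ge3}(t_k-\eta n)_+.\tag{5}$$

**The alternatives.** For $i\in\{1,2\}$, obtain $P_i$ by lowering the mean of arm $i$ in round $t$ by
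$$d_t=nD_2\,a_t\Big(\frac{1-\eta}A+\frac{\eta\,\mathbf 1\{t\ge\eta n\}}{A'}\Big).$$
By (5), the first term of $d_t$ is at most $4D_K$. The second term occurs only for the square-root profile. There, $t\ge\eta n$ implies $a_t\le\min\{K,2/\eta^2\}$, so the second term is at most $D_2\sqrt{2K}=2D_K$. Thus $d_t\le6D_K\le1/4$, and all means lie in $[1/4,1/2]$.

Since $\sum_td_t=nD_2$, the best arm under $P_i$ is $3-i$, and the gaps are exactly $D_2,\dots,D_K$.

We next check the drift. For arm $k\ge3$, the cumulative deficit deviates from $tD_k$ by at most $t_kD_k\le\gamma n$. For arm $i$, put $F(t)=\sum_{s\le t}d_s$.

- If $t<\eta n$, then $F(t)\le(1-\eta)nD_2\le\gamma n$.
- If $t\ge\eta n$, then $F(t)-tD_2\le(1-\eta)nD_2\le\gamma n$.
- Since $a_t$ is nonincreasing, $F(t)\ge(1-\eta)tD_2\ge tD_2-\gamma n$.

Both alternatives therefore belong to $\mathcal C(D,\gamma)$.

**The error.** One of $\{J_n\ne1\}$ and $\{J_n\ne2\}$ has $P_0$-probability at least $1/2$. By Lemma 8, one alternative has error at least $\frac14e^{-11\Sigma}$, where
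$$\Sigma=\sum_t\frac{d_t^2}{a_t}\le2n^2D_2^2\Big(\frac1A+\frac{\eta^2}{A'}\Big).$$
In part (a), (5) gives $A\ge nD_2^2H_{\rm DR}(\gamma)/2$, which proves the claim.

In part (b), $t_k\ge\lfloor n/\sqrt{2k}\rfloor\ge n/\sqrt{8k}$, so $A\ge cn\sqrt K$. For $k\le1/(32\eta^2)$ we also have $t_k-\eta n\ge n/\sqrt{32k}$. Hence $A'\ge cn\min\{\sqrt K,1/\eta\}$. As $D_2^2=2/H$, we obtain $\Sigma\le C(K^{-1/2}+\eta^3)n/H$. ∎

## Appendix E. Concentration and variance of the estimates

**Lemma 10.** *Let $(X_t)_{t\in\mathcal I}$ be adapted, and let $q_t>0$ be predictable with $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le q_t$. Put $G=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$, and let $\hat G$ be the robust sum. For all deterministic $x,W>0$,*
$$\mathbb P\big(|\hat G-G|\ge x,\ V\le W\big)\le18\exp\Big(-\frac{x^2}{32W}\Big).$$

*Proof.* For all real $y$ we have $e^{\psi(y)}\le1+y+y^2$. Hence, for each real $\lambda$,
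$$\mathbb E\exp\Big(\sum_t\psi(\lambda X_t)-\lambda G-\lambda^2V\Big)\le1.$$
Fix a power of two $W'$. Markov's inequality with $\lambda=\pm\sqrt{i/W'}$ gives $\mathbb P(G\notin U_i,\ \bar V=W')\le2e^{-i}$.

If $G\in U_{i'}$ for all $i'\ge i$, then both $G$ and $\hat G$ lie in $U_i$. Therefore
$$\mathbb P\big(|\hat G-G|>4\sqrt{iW'},\ \bar V=W'\big)\le\sum_{i'\ge i}2e^{-i'}\le3.2\,e^{-i}.$$
Taking $i=\lceil x^2/(16W')\rceil-1$ gives
$$\mathbb P\big(|\hat G-G|\ge x,\ \bar V=W'\big)\le9e^{-x^2/(16W')},$$
a bound that is trivial if $i=0$.

The event $V\le W$ implies $\bar V<2W$. With $a=x^2/(32W)$, summing over powers of two $W'<2W$ gives at most $9\sum_{s\ge0}e^{-2^sa}$. This is at most $18e^{-a}$ if $a\ge\log2$. Otherwise the claim is trivial. ∎

For $0\le j<m$, let $u_j$ be the least $u$ with $\rho[u]>\rho_{j+1}$. Each $u_j$ is the gap of some arm, and
$$u_0\ge\dots\ge u_{m-1}=\Delta,\qquad\rho_j\le2\rho[u_j],\qquad u_j^2\le2\rho[u_j].\tag{6}$$
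The last inequality follows from (1) and Jensen's inequality.

We need two sums. First, (4), (6) and the geometric decay of $\rho_j$ give
$$\sum_{j:\,u_j\le u}v_j\le48m\,\rho[u].\tag{7}$$
Second,
$$\sum_j\frac{v_j\,\rho[u_j]}{w_j\,u_j^2}=6\sum_j\frac{\rho_j\,\rho[u_j]}{w_j^2\,u_j^2}\le C\Delta^2\bar H^2.\tag{8}$$
To prove (8), bound each term of the middle sum in two ways. Since $w_j\ge\frac18(\frac34)^j$, it is at most $64(\frac89)^j\rho_0H_{\rm SR}$. Since $w_j\ge1/(2m)$ and $\rho_j\le2\rho[u_j]$, it is also at most $8m^2\Delta^2H_{\rm BOB}^2$.

**Lemma 11.** *Let $L\ge1$ and $\kappa=2^{18}$, and put*
$$T_j=\frac\kappa{w_j}\Big(\frac{L\,\rho[u_j]}{u_j^2}+\frac{\gamma n}{u_j}\Big).$$
*There is an event of probability at least $1-36Kme^{-L}$ on which, for all $k\ne k^\star$ and $t\le n$,*
$$q_t(k^\star,k)\le96mH_{\rm SR}\Delta_k^2+\sum_{j<m}v_j\mathbf 1\{t<T_j\}.\tag{9}$$
*On the same event, if $n\ge\max_jT_j$, the default candidate is $k^\star$.*

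*Proof.* Consider phase $j$ of an epoch with $2^r\ge T_j/4$, completed by round $n$. Write $\mathcal I$ for its rounds and $\ell$ for its length. By (6), $w_j2^r\ge1$, so $\ell\ge w_j2^{r-1}$.

Call the phase *accurate* if the score of every $k\in S_j$ differs from $G_{\mathcal I}(k,k_0)$ by less than $\ell u_j/8$. Condition on the history before the phase, and apply Lemma 10 with $W=6\rho_j\ell$. The phase is inaccurate with probability at most
$$18K\exp\Big(-\frac{\ell u_j^2}{2^{15}\rho[u_j]}\Big)\le18K\exp\Big(-\frac{2^{r+2}L}{T_j}\Big).$$
The sum over eligible $r$ is at most $36Ke^{-L}$. Summing over $j$, all these phases are accurate with the stated probability.

We claim that such an accurate phase keeps every $k\in S_j$ with $\Delta_k\le u_j/2$. Suppose $k$ is dropped. The initial segment ending at $k$ then has $\rho$-value above $\rho_{j+1}$. By monotonicity of $\rho$, it contains an arm $l$ with $\Delta_l\ge u_j$, and the score of $l$ is at least that of $k$. But $\ell u_j\ge16\gamma n$, so the definition of drift gives
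$$G_{\mathcal I}(k,l)\ge\ell(\Delta_l-\Delta_k)-4\gamma n\ge\ell u_j/4.$$
This contradicts accuracy and proves the claim.

Now fix $k\ne k^\star$ and $t$. Let $i$ be the least index for which $u_i<2\Delta_k$ or $t<T_i$. It exists because $u_{m-1}=\Delta$. If $i>0$, then $t\ge T_0>1$, and the epoch preceding that of $t$ has length above $t/4$. The claim applies to each of its phases $j<i$, for both $k$ and $k^\star$. So in all cases $k,k^\star\in S'_i$, and $q_t(k^\star,k)\le v_i$.

If $t<T_i$, then $v_i$ is a term of the sum in (9). Otherwise $u_i<2\Delta_k$, and
$$v_i\le24m\,\rho[u_i]\le96mH_{\rm SR}\Delta_k^2.$$
This proves (9).

Finally, the last completed epoch has length above $n/4$. If $n\ge\max_jT_j$, all its phases keep $k^\star$. ∎

## Appendix F. Upper bounds for two worlds

*Proof of Theorem 4.* We omit the subscript $[n]$. By (1), $X_t(k,l)$ has conditional mean $\mu_{k,t}-\mu_{l,t}$ and conditional second moment at most $q_t(k,l)$. By (4), $V(k,l)\le48\rho_0n$ always. Lemma 10 therefore gives, for $x>0$,
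$$\mathbb P\big(\exists k:\ |\hat G(k^\star,k)-n\Delta_k|\ge nx\big)\le18K\exp\Big(-\frac{nx^2}{1536\rho_0}\Big).\tag{10}$$

**The general case.** If $\Delta<2\varepsilon$, then $n/H_{\rm UNIF}<12288\Lambda$ and the claimed bound exceeds one. Otherwise, apply (10) with $x=\Delta/2$. Outside its event, $R(k^\star)=0$, and $R(k)>n\Delta/2\ge n\varepsilon$ for every other arm. The recommendation is then $k^\star$, whatever the candidate.

**The case $\gamma=0$.** The error is at most $\mathbb P(\hat k\ne k^\star)+p$, where $p=\mathbb P(R(k^\star)>n\varepsilon)$. Applying (10) with $x=\varepsilon$ gives
$$p\le18Ke^{-2\Lambda}\le e^{-\Lambda}.$$

For a second bound, let $L=c\Phi$ with $c$ small, and suppose $L\ge1$. On the event of Lemma 11, (8) and (9) give
$$V(k^\star,k)\le W_k:=C\big(mH_{\rm SR}\Delta_k^2\,n+L\Delta^2\bar H^2\big).$$
By the definition of $\Phi$, we have $LmH_{\rm SR}\le cn$ and $L\Delta\bar H\le cn(\Delta+\varepsilon)$. For small enough $c$, it follows that $32LW_k\le n^2(\Delta_k+\varepsilon)^2$.

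The event $R(k^\star)>n\varepsilon$ requires some $\hat G(k^\star,k)$ to deviate from $n\Delta_k$ by more than $n(\Delta_k+\varepsilon)$. Lemmas 10 and 11 now give
$$p\le36Kme^{-L}+18Ke^{-L}\le e^{\Lambda-L}.$$
This also holds trivially when $L<1$. The geometric mean of the two bounds is $p\le e^{-L/2}$, as required.

For the default candidate, apply Lemma 11 with $L=n/(2\kappa mH_{\rm SR})$, for which $\max_jT_j\le n$. If this $L$ is below one, the claimed bound is trivial. ∎

*Proof of Corollary 5.* For bandits, $54Km\le K^8$. Also, $\min\{1,K^8e^{-y}\}\le Ke^{-y/8}$. The first bound of Theorem 4 therefore implies (3).

Put $x=n/H$ and
$$\phi(x)=\min\Big\{\frac x{\log K},\ \frac x{\sqrt K}+\sqrt{x\log K}\Big\}.$$
If $H_{\rm SR}\le H$, then $H_{\rm UNIF}\le KH/2$. Using $\bar H\le\sqrt{H_{\rm SR}H_{\rm UNIF}}$, we get $\Phi\ge c\phi(x)$. The stochastic error of Audit is thus at most $K^8e^{-c\phi(x)}$.

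The square-root profile has $H_1\ge\frac12H\log K$, $H_{\rm BOB}=H\sqrt{K/2}$ and $H_{\rm UNIF}=KH/2$. By Theorem 2, every robust learner has worst-case stochastic error at least $\frac14e^{-C\phi(x)}$.

Since $L\ge\log\max\{8,K\}$, the condition $\phi(x)\ge CL$ is sufficient and $\phi(x)\ge cL$ is necessary. Solving for $x$ gives the result. ∎

## Appendix G. Upper bound for all worlds

*Proof of Theorem 6.* By (4), each $V_{\mathcal I}(k,l)$ lies in one of $m+2\le3m$ fixed ranges $(W/2,W]$. Apply Lemma 10 with $x=\sqrt{32W\bar L}$ to each range, pair of arms and window. With failure probability at most $27K^2m\log_2(2n)e^{-\bar L}$, we have simultaneously
$$|\hat G_{\mathcal I}(k,l)-G_{\mathcal I}(k,l)|<8\sqrt{\bar L\,V_{\mathcal I}(k,l)}.$$
Intersect this event with that of Lemma 11 for $L=\bar L$. The total failure probability is at most $\delta$.

On the intersection, any winner of a window is the true best arm on that window. Moreover, $k^\star$ wins $\mathcal I$ if
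$$G_{\mathcal I}(k^\star,k)\ge16\sqrt{\bar L\,V_{\mathcal I}(k^\star,k)}\qquad\text{for all }k\ne k^\star.\tag{11}$$
We treat the three terms of the minimum in turn.

**First term.** Since $V_{[n]}\le48\rho_0n$, condition (11) holds on $[n]$ when $n\ge C\bar LH_{\rm UNIF}$.

**Second term.** Put $\gamma'=\max\{\gamma,\Delta\}$. Then
$$\min\{n,T_j\}\le\frac{\kappa\bar L\,\rho[u_j]}{w_ju_j^2}+2\kappa mn\min\Big\{1,\frac{\gamma'}{u_j}\Big\}.$$
By (7),
$$\sum_jv_j\min\Big\{1,\frac{\gamma'}{u_j}\Big\}=\int_0^1\sum_{j:\,u_j\le\gamma'/s}v_j\,ds\le48m\Delta^2H_{\rm DR}(\gamma').$$
Summing (9) over $t$ and using (8), we obtain
$$V_{[n]}(k^\star,k)\le C\big(mH_{\rm SR}\Delta_k^2\,n+\bar Lm^3\Delta^2H_{\rm BOB}^2+m^2\Delta^2H_{\rm DR}(\gamma')\,n\big).$$
By (2), condition (11) holds on $[n]$ when $n\ge C\bar Lm^2H_{\rm DR}(\gamma')$.

**Third term.** Here $\eta>0$. Let $b$ be the power of two in $(\eta n/4,\eta n/2]$. For large enough $C$, the budget condition gives $b\ge4\kappa mH_{\rm SR}\bar L$. By (6), $H_{\rm SR}\ge1/2$, so $b\ge1$ and $[b,n]$ is a window.

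For $t\ge b$, the first term of $T_j$ is at most $t/2$. Hence $t<T_j$ implies $u_j<4\kappa m\gamma n/t$. By (7), the sum in (9) is then at most $48mH_{\rm SR}(4\kappa m\gamma n/t)^2$. Since $\sum_{t\ge b}t^{-2}\le8/(\eta n)$,
$$V_{[b,n]}(k^\star,k)\le CmH_{\rm SR}\,n\Big(\Delta_k^2+\frac{m^2\gamma^2}\eta\Big).$$

For every $1\le b'\le b$ and $k\ne k^\star$, the definition of drift and the inequality $\gamma\le(1-\eta)\Delta_k$ give
$$G_{[b',n]}(k^\star,k)\ge(n-b'+1)\Delta_k-\gamma n\ge\eta n\Delta_k/2.$$
With the budget condition, the last two displays imply (11) on $[b,n]$, so $k^\star$ wins this window. The last display also shows that $k^\star$ is the true best arm on every longer window. No other arm can win one of those, and the recommendation is $k^\star$. ∎

*Proof of Corollary 7.* For bandits, each of the three terms in Theorem 6 is nonincreasing in the gaps and nondecreasing in the drift. For the second term, this follows from
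$$H_{\rm DR}(\max\{\gamma,\Delta\})=\sum_k\min\Big\{\frac1{\Delta^2},\ \frac1{\Delta_k}\max\Big\{\frac\gamma{\Delta^2},\frac1\Delta\Big\}\Big\}.$$
The terms computed from $D$ and $\gamma$ therefore apply to the whole class. For the square-root profile and $\theta\ge1$, summing $\min\{1,\theta\sqrt{2/k}\}$ over $k$ gives $H_{\rm DR}(\theta D_2)=\Theta(H\min\{\theta\sqrt K,K\})$. The upper bounds now follow from Theorem 6.

For the lower bounds, note that $H_1\ge512K$. If $n<K$, Lemma 9 gives error above $1/8$, so we may assume $n\ge K$. Lemma 9 and Theorem 3 then give worst-case error at least $\frac14e^{-Cn/\mathcal H}$. Since $\delta\le1/8$, error at most $\delta$ requires $n\ge c\,\mathcal H\log(1/\delta)$. ∎
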